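# On the lower semicontinuity of the dimension and the Hausdorff measures of the solution set of a parametric vector variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the solution set of a weak vector variational inequality in $R^n$ with $m\ge2$ criteria, ordered by $R^m_+$, can lose size under small perturbations. The unperturbed operators are strictly monotone near the solutions, the convex constraint sets converge locally, and the perturbed operators are merely continuous. We prove that the covering dimension is lower semicontinuous, and that the Hausdorff measure $\mathcal H^s$ is lower semicontinuous for all such problems exactly when $s\notin(1,n)$. For $m\le n+1$, the $(m-1)$-dimensional area of the set of regular interior solutions is always preserved from below exactly when $m-1\in\{1,n-1,n\}$. Under strong monotonicity every Hausdorff measure is lower semicontinuous, and the exponent 2 in that hypothesis cannot be replaced by any $p>2$.

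**Keywords** Parametric vector variational inequality · Strict monotonicity · Covering dimension · Hausdorff measure · Gołąb's theorem

## 1 Introduction

Vector variational inequalities go back to Giannessi [9]. Their solution sets are typically curves, surfaces or bodies of trade-offs between the criteria (see [11] for gradient operators). Lower semicontinuity of the solution map says that each trade-off survives approximately when the data change. It does not say that the surface survives, since a finite set can be arbitrarily close to a surface.

Let $M,\Lambda$ be metric spaces, let $f_i:M\times R^n\to R^n$ $(i=1,\dots,m)$ be continuous, and let $K:\Lambda\to2^{R^n}$ have closed convex values. We consider the problem of finding $x\in K(\lambda)$ such that
$$(\langle f_1(\mu,x),y-x\rangle,\dots,\langle f_m(\mu,x),y-x\rangle)\notin-\operatorname{Int}R^m_+\quad\text{for all }y\in K(\lambda).\tag{1}$$
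Its solution set is $S(\mu,\lambda)$. Fix $(\mu_0,\lambda_0)$ and write $S_0=S(\mu_0,\lambda_0)$, $K_0=K(\lambda_0)$ and $f_i(x)=f_i(\mu_0,x)$. Our hypothesis is the following.

**(H)** Each point of $S_0$ is the centre of a closed ball $B$ such that

(i) every $f_i(\mu_0,\cdot)$ is strictly monotone on $K_0\cap B$;

(ii) $K(\lambda)\cap B\to K_0\cap B$ in the Hausdorff metric as $\lambda\to\lambda_0$.

Lee et al. [13] obtained Hölder continuity of $S$ for strongly monotone families. Lower semicontinuity under weaker assumptions is studied in [5,18]. Wong [19, Theorem 2.2] proved it when only the unperturbed operators are strictly monotone and $K$ has the Aubin property. For the cone $R^m_+$, his hypotheses imply (H), by [19, Lemma 2.3].

The question of this paper is whether the *size* of the solution set is then lower semicontinuous too. Let $\dim$ denote covering dimension and $\mathcal H^s$ the $s$-dimensional Hausdorff measure. For $E\subset S_0$, we ask whether
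$$\mathcal H^s(E\cap W)\le\liminf_{(\mu,\lambda)\to(\mu_0,\lambda_0)}\mathcal H^s(S(\mu,\lambda)\cap W)\quad\text{for all open }W\subset R^n.\tag{2}$$
Call $x\in S_0$ *regular* if $x\in\operatorname{Int}K_0$, the vectors $f_1(x),\dots,f_m(x)$ are affinely independent, and $0$ lies in the relative interior of their convex hull. Let $S_{\rm reg}$ be the set of regular solutions. For $m\ge2$ and under (H), the answers are as follows.

1. The covering dimension is lower semicontinuous, and it can be read off from the scalarizing weights.
2. Eq. (2) with $E=S_0$ holds for all problems if and only if $s\notin(1,n)$.
3. For $m\le n+1$, Eq. (2) with $E=S_{\rm reg}$ and $s=m-1$ holds for all problems if and only if $m-1\in\{1,n-1,n\}$.
4. If the monotonicity in (i) is strong, Eq. (2) holds for $E=S_0$ and every $s$. Monotonicity of any order $p>2$ does not suffice.

The model for Eq. (2) is Gołąb's theorem [10] on the length of converging continua. Its higher-dimensional versions, such as [6], impose uniform concentration estimates on the approximating sets. Here the perturbed problems are arbitrary. Degree theory bounds the dimension of solution sets from below in the product of the parameter and state spaces [8], whereas we need such bounds after the weights have been projected out. We have not found these questions treated for Eq. (1).

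Section 2 deals with dimension, length and strong monotonicity. Section 3 deals with volume and hypersurfaces, and gives the counterexamples.

## 2 A topological approach

We begin with some auxiliary results. Let $\Delta$ be the unit simplex in $R^m$ and put $f_\xi=\sum_i\xi_if_i$ for $\xi\in R^m$. By [19, Lemma 2.1], $S(\mu,\lambda)$ is closed and is the union over $\xi\in\Delta$ of the solution sets of the scalar problems
$$x\in K(\lambda),\qquad\langle f_\xi(\mu,x),y-x\rangle\ge0\quad\text{for all }y\in K(\lambda).\tag{3}$$
For $x\in S_0$, let $\Xi(x)$ be the compact convex set of weights $\xi\in\Delta$ for which $x$ solves Eq. (3) at $(\mu_0,\lambda_0)$. Let $F(x)$ be the smallest face of $\Delta$ containing $\Xi(x)$, and set
$$k(x)=\dim F(x)-\dim\Xi(x).$$
We write $\omega_k$ for the volume of the unit ball of $R^k$.

It suffices to argue along a sequence $(\mu_j,\lambda_j)\to(\mu_0,\lambda_0)$. Put $S_j=S(\mu_j,\lambda_j)$ and $K_j=K(\lambda_j)$. Replacing $K(\lambda)$ by $K(\lambda)\cap B$ changes neither the solutions in $\operatorname{Int}B$ nor their weights. In local arguments we may therefore assume

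**(H₀)** the sets $K_j,K_0$ are nonempty and compact, $K_j\to K_0$ in the Hausdorff metric, and every $f_i$ is strictly monotone on $K_0$.

**Lemma 2.1** *Under* (H₀) *the following assertions hold.*

(a) *At $(\mu_0,\lambda_0)$, Eq. (3) has a unique solution $x(\xi)$, which is continuous in $\xi$. Its solutions at $(\mu_j,\lambda_j)$ converge to $x(\xi)$ uniformly on $\Delta$.*

(b) *If $x=x(\xi)\ne x'=x(\xi')$, then*
$$\langle f_\xi(x)-f_{\xi'}(x),x'-x\rangle\ge\langle f_{\xi'}(x')-f_{\xi'}(x),x'-x\rangle>0.\tag{4}$$
*In particular, $x(\cdot)$ is Lipschitz if the $f_i$ are strongly monotone.*

*Proof* Existence is the Hartman–Stampacchia theorem, and uniqueness follows from strict monotonicity. If $\xi_j\to\xi$ and $x_j$ solves Eq. (3) for $(\xi_j,\mu_j,\lambda_j)$, every cluster point of $(x_j)$ solves the limit problem. Hence $x_j\to x(\xi)$. The same holds for the constant parameter sequence, and (a) follows. For (b), use $\langle f_\xi(x),x'-x\rangle\ge0\ge\langle f_{\xi'}(x'),x'-x\rangle$. □

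The next lemma produces pieces of the perturbed solution sets.

**Lemma 2.2** *Assume* (H₀). *Let $Q\subset R^k$ be a closed ball centred at $0$, let $\xi:Q\to\Delta$ be affine, and write $x(u)=x(\xi(u))$. Let $V\supset x(Q)$ be open. Suppose that a continuous map $G:R^n\to R^k$ and a number $a>0$ satisfy*
$$\langle G(x(u)),u\rangle>a\|u\|\quad\text{for all }u\in\partial Q.$$
*Then for large $j$ there is a compact set $Y_j\subset S_j\cap V$ such that $G(Y_j)\supset\bar B(0,a)$ and $\dim Y_j\ge k$.*

*Proof* Let $Y_j$ consist of the solutions of Eq. (3) at $(\mu_j,\lambda_j)$ with weights in $\xi(Q)$. This set is compact. By Lemma 2.1, for large $j$ it lies in $V$, and each solution $x$ with weight $\xi(u)$, $u\in\partial Q$, satisfies $\langle G(x),u\rangle>a\|u\|$.

Let $G':Y_j\to R^k$ be continuous with $\|G'-G\|\le a$ on $Y_j$, and extend it continuously to $R^n$. The variational inequality on $Q\times K_j$ with operator $(G'(x),f_{\xi(u)}(\mu_j,x))$ has a solution $(u,x)$. Then $x\in Y_j$ and $\langle G'(x),u'-u\rangle\ge0$ for all $u'\in Q$. The choice $u'=0$ excludes $u\in\partial Q$. Hence $G'(x)=0$.

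Taking $G'=G-b$ with $\|b\|\le a$ proves the first assertion. We have also shown that $0$ is a stable value of $G|_{Y_j}$. Maps into $R^k$ from compact metric spaces of dimension less than $k$ have no stable values [12, Theorem VI 1], so $\dim Y_j\ge k$. □

We can now state the first result.

**Theorem 2.3** *Assume* (H). *Let $W$ be an open set meeting $S_0$, and put $k=\max\{k(x):x\in S_0\cap W\}$. Then:*

(a) $\dim(S_0\cap W)=k$;

(b) *there is $c>0$ such that $\dim(S(\mu,\lambda)\cap W)\ge k$ and $\mathcal H^k(S(\mu,\lambda)\cap W)\ge c$ for all $(\mu,\lambda)$ near $(\mu_0,\lambda_0)$.*

*Proof* Choose $x_0\in S_0\cap W$ with $k(x_0)=k$ and localize near it. For $k=0$, (b) follows from Lemma 2.1(a).

Let $k\ge1$ and take $\xi^0$ in the relative interior of $\Xi(x_0)$. It lies in the relative interior of $F(x_0)$. Let $L$ map $R^k$ linearly onto a complement of the direction space of $\Xi(x_0)$ in that of $F(x_0)$. On a small ball $Q$, the map $\xi(u)=\xi^0+Lu$ takes values in $\Delta$, $x(Q)\subset W$, and $x(u)\ne x_0$ for $u\ne0$. Define an affine map $G$ by
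$$\langle G(x),u\rangle=-\langle f_{Lu}(x_0),x-x_0\rangle.$$
By Eq. (4), $\langle G(x(u)),u\rangle>0$ on $\partial Q$. Lemma 2.2 applies with some $a>0$ and gives (b), with $c=\omega_k(a/\operatorname{Lip}G)^k$. In particular $\dim(S_0\cap W)\ge k$.

Countably many balls cover $S_0\cap W$, so by the countable sum theorem it suffices to prove the opposite inequality under (H₀). For $x\in S_0\cap W$, some simplex of dimension $k(x)$ in $F(x)$ crosses $\Xi(x)$ transversally at a relative interior point of both. A small perturbation makes its vertices rational. Thus
$$S_0\cap W\subset\bigcup\{x(D):D\subset\Delta\text{ a simplex with rational vertices},\ \dim D\le k\}.\tag{5}$$
It remains to show that $\dim x(D)\le\dim D$ for every convex polytope $D\subset\Delta$. This kind of fact is known in decomposition theory, and we prove it by induction on $\dim D$. The case of a point is trivial.

Let $y\in x(D)$ and let $V$ be a neighborhood of $y$. In the affine hull of $D$, choose a convex polytope $P$ with $\Xi(y)\cap D\subset\operatorname{Int}P$ and $x(P\cap D)\subset V$. Then $x(D)\setminus x(D\setminus\operatorname{Int}P)$ is an open neighborhood of $y$ in $x(D)$ contained in $V$. The fibre of each of its boundary points meets both $P\cap D$ and $D\setminus\operatorname{Int}P$. Being convex, it meets $D\cap\partial P$. So the boundary lies in finitely many images of polytopes of smaller dimension, and it has dimension less than $\dim D$. Since covering and inductive dimension agree here, the induction is complete. □

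We turn to Eq. (2). Fix $W$, $s$ and a sequence along which the lower limit is attained and finite. Passing to a subsequence, the measures $\mathcal H^s|_{S_j\cap W}$ converge weakly\* in $W$ to a finite measure $\nu$. Then $\nu(W)$ is at most the lower limit, and $\nu(A)\ge\limsup\mathcal H^s(S_j\cap A)$ for compact $A\subset W$. So it is enough to prove
$$\nu\ge\mathcal H^s|_{E\cap W}.\tag{6}$$
This assertion is local, and we may assume (H₀) when proving it. For integer $s$ it follows from
$$\limsup_{r\to0}\frac{\nu(\bar B(x,r))}{\omega_sr^s}\ge1\quad\text{for }\mathcal H^s\text{-almost every }x\in E\cap W,\tag{7}$$
by the density theorem [2, Theorem 2.56].

**Theorem 2.4** *Assume* (H). *Then Eq. (2) holds with $E=S_0$*

(a) *for $0\le s\le1$;*

(b) *for every $s\ge0$, if the monotonicity in* (i) *is strong.*

*Proof* We prove Eq. (6) under (H₀), with $S_0\cap W\neq\emptyset$. Let $k=\dim(S_0\cap W)$. If $s<k$, Theorem 2.3(b) gives $\mathcal H^s(S_j\cap W)=\infty$ for large $j$, which has been excluded. If $s=k=0$, Lemma 2.1(a) gives $\nu(\{x\})\ge1$ for every $x\in S_0\cap W$. If $s>k$, Eq. (5) gives $\mathcal H^s(S_0\cap W)=0$: in case (a) the set is countable, and in case (b) the map $x(\cdot)$ is Lipschitz. We are left with $s=k\ge1$.

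(a) Here $k=1$. By Eq. (5), all but countably many $x_0\in S_0\cap W$ have the form $x(\xi^0)$, where $\xi^0$ lies on a segment $D$ whose endpoints are not mapped to $x_0$. The point $\xi^0$ divides $D$ into segments $D_\pm$. Since the fibres are convex, $x(D_+)\cap x(D_-)=\{x_0\}$.

Let $r$ be smaller than the distances from $x_0$ to $\partial W$ and to the images of the endpoints, and let $0<\epsilon<r/2$. Choose open sets $V_\pm\supset x(D_\pm)$ with $V_+\cap V_-\subset B(x_0,\epsilon)$. Apply Lemma 2.2 to each of $D_\pm$, with $G(x)=\|x-x_0\|-r/2$ and $a=r/2-\epsilon$. For large $j$, the function $\|x-x_0\|$ takes every value in $[\epsilon,r-\epsilon]$ on each of the sets $S_j\cap V_\pm$. Hence $\nu(\bar B(x_0,r))\ge2(r-2\epsilon)$, and Eq. (7) follows.

(b) We use Eq. (5), Rademacher's theorem and the area formula. They show that $\mathcal H^k$-almost every $x_0\in S_0\cap W$ is the image of a relative interior point of a $k$-simplex $D$ at which $x|_D$ has an injective differential. In suitable affine coordinates on $D$,
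$$x(u)=x_0+Tu+o(\|u\|),$$
with $T$ a linear isometry. Given $\epsilon\in(0,1)$ and small $r$, apply Lemma 2.2 with $Q=\bar B(0,r)$, $V=B(x_0,(1+\epsilon)r)$, $G(x)=T^*(x-x_0)$ and $a=(1-\epsilon)r$. As $G$ is nonexpansive,
$$\nu(\bar B(x_0,(1+\epsilon)r))\ge\omega_k(1-\epsilon)^kr^k.$$
This proves Eq. (7). □

## 3 A measure-theoretic approach

Without strong monotonicity, $S_0$ need not have tangent planes. We use instead rays that miss $S_0$, together with the following known facts. Write $\mathcal L^n$ for Lebesgue measure, $\operatorname{Per}$ for perimeter, and $\Omega^\theta$ for the set of points where $\Omega$ has density $\theta$.

**Theorem 3.1** *Let $U\subset R^n$ be an open ball, and let $\Omega,V\subset U$ be open.*

(a) [2, Chapter 3] *If $\mathcal H^{n-1}(\partial\Omega\cap U)<\infty$, then $\operatorname{Per}(\Omega,V)\le\mathcal H^{n-1}(\partial\Omega\cap V)$. Moreover, $\operatorname{Per}(\cdot,V)$ is lower semicontinuous under $L^1$ convergence.*

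(b) [2, Theorems 3.59, 3.61] *If $\operatorname{Per}(\Omega,U)<\infty$, then $\operatorname{Per}(\Omega,\cdot)=\mathcal H^{n-1}|_{\Omega^{1/2}}$ in $U$, and $\mathcal H^{n-1}$-almost every point of $U$ lies in $\Omega^0\cup\Omega^{1/2}\cup\Omega^1$.*

(c) [14] *The sections by the planes $\{y_n=t\}$ satisfy $\int\operatorname{Per}(\Omega_t,V_t)\,dt\le\operatorname{Per}(\Omega,V)$. A set filling half of a ball of radius $\delta$ in $R^q$, $q\ge2$, has perimeter at least $c_q\delta^{q-1}$ in that ball, with $c_q>0$.*

(d) [16, Theorem 8.8] *A Borel set of positive $\mathcal H^s$ measure contains a compact set carrying a probability measure $\sigma$ with $\sigma(B(y,\delta))\le C\delta^s$ for all $y$ and $\delta$.*

(e) [17], [7, 3.1.8] *A monotone map on an open subset of $R^n$ is differentiable almost everywhere. Hence, up to a null set, its domain is a countable union of compact sets on which it is Lipschitz.*

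Put $P(x)=\operatorname{conv}\{f_1(x),\dots,f_m(x)\}$.

**Theorem 3.2** *Assume* (H) *and let $Z=\{x\in\operatorname{Int}K_0:0\in\operatorname{Int}P(x)\}$. Then:*

(a) $\mathcal L^n(S_0\setminus Z)=0$;

(b) *Eq. (2) holds with $E=S_0$ and $s=n$.*

*Proof* We may assume (H₀). The set $\partial K_0$ is null. Let $x\in(S_0\cap\operatorname{Int}K_0)\setminus Z$. By separation there is $v\ne0$ with $\langle f_i(x),v\rangle\ge0$ for all $i$. If $t>0$ and $x'=x+tv\in K_0$, strict monotonicity gives $\langle f_i(x'),x-x'\rangle<0$ for all $i$. Thus
$$x+tv\notin S_0\quad\text{for all }t>0.\tag{8}$$

We can take for $v$, up to sign, the cross product of $n-1$ of the vectors $f_1(x),\dots,f_m(x),e_1,\dots,e_n$. Indeed, if the $f_i(x)$ do not span $R^n$, complete a basis of their span to $n-1$ independent vectors by coordinate vectors. If they do span $R^n$, take an extreme ray of the pointed cone of admissible $v$. So finitely many polynomials in the $f_i(x)$ supply $v$ at all points.

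Suppose (a) fails. By Theorem 3.1(e), there is a compact set $A\subset S_0$ of positive measure on which one of these choices $v(x)$ satisfies Eq. (8) and is Lipschitz, with constant $L$ say. For $0<t<1/L$, the set $A_t=\{x+tv(x):x\in A\}$ has measure at least $(1-tL)^n\mathcal L^n(A)$. It is disjoint from $A$ and lies within distance $t\max_A\|v\|$ of $A$. Since $A$ is compact, $\mathcal L^n(A_t)\to0$ as $t\to0$. This contradiction proves (a).

For $x$ in a compact subset of $Z$ and all large $j$, comparison of support functions gives $x\in K_j$ and $0\in\operatorname{conv}\{f_i(\mu_j,x)\}$. So that subset lies in $S_j$. With (a), this proves Eq. (6). □

The hypersurface case is the most delicate. Its proof adapts the slicing argument behind Federer's theorem on graphs of functions of bounded variation [7, 4.5.9]. The parallel vertical lines of a graph are replaced by a merely continuous field of lines, which monotonicity controls through Eq. (10) below.

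**Theorem 3.3** *Assume* (H) *and $m=n\ge2$. Then Eq. (2) holds with $E=S_{\rm reg}$ and $s=n-1$.*

*Proof* By Theorem 2.4 we may suppose $n\ge3$. We prove Eq. (6) near a point $x_0\in S_{\rm reg}\cap W$. Rotate the coordinates so that the $f_i(x_0)$ span $R^{n-1}\times\{0\}$, and let $\pi$ be the projection onto this plane.

Choose an open ball $U\subset W$ about $x_0$ and $c>0$ such that, for $j=0$ and all large $j$:

- $U\subset\operatorname{Int}K_j$;
- for $x\in U$, the points $\pi f_i(\mu_j,x)$ are the vertices of a simplex containing the ball of radius $c$ about $0$ in $R^{n-1}$.

Exactly one convex combination of the $f_i(\mu_j,x)$ is then a multiple of $e_n$. Call it $\varphi_j(x)e_n$. The functions $\varphi_j$ are continuous, $\varphi_j\to\varphi_0$, and $S_j\cap U=\{\varphi_j=0\}$.

Put $\Omega_j=\{x\in U:\varphi_j(x)>0\}$ and $\Omega=\Omega_0$. Since $m=n$, the set $Z$ is empty, so $\mathcal L^n(S_0)=0$ by Theorem 3.2. Hence $\Omega_j\to\Omega$ in $L^1$. By Theorem 3.1(a), $\operatorname{Per}(\Omega,V)\le\nu(\bar V)$ whenever $V$ is open and $\bar V\subset U$. Consequently
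$$\operatorname{Per}(\Omega,\cdot)\le\nu\quad\text{in }U.$$
By Theorem 3.1(b), the proof will be complete once we have the following lemma.

**Lemma 3.4** *If $U$ is small enough, then $\mathcal H^{n-1}(S_0\cap U\cap(\Omega^0\cup\Omega^1))=0$.*

*Proof* For $x\in S_0\cap U$, the $f_i(x)$ span a hyperplane, and $P(x)$ contains the ball of radius $c$ about $0$ in it. Let $v(x)$ be the normal of this hyperplane with last coordinate 1, and let $\ell_x$ be the line through $x$ in direction $v(x)$. Shrinking $U$, we have $\|v(x)\|\le2$.

If $y=x+tv(x)\in U$ and $t\ne0$, strict monotonicity gives $t\langle f_i(y),v(x)\rangle>0$ for all $i$. Therefore
$$t\,\varphi_0(x+tv(x))>0.\tag{9}$$
For $x,x'\in S_0\cap U$, monotonicity also gives
$$c\operatorname{dist}(x',\ell_x)\le\max_i\langle f_i(x),x'-x\rangle\le\max_i\langle f_i(x'),x'-x\rangle\le C\operatorname{dist}(x,\ell_{x'}).\tag{10}$$
Here and below, $C$ denotes constants independent of the points and radii involved.

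Reversing $e_n$ replaces $\Omega$ by $\{\varphi_0<0\}$, which is its complement in $U$ up to a null set. So it suffices to treat $\Omega^0$. Suppose that $\mathcal H^{n-1}(S_0\cap U\cap\Omega^0)>0$. Theorem 3.1(d) gives a compact subset $A$ of this set and a probability measure $\sigma$ on $A$ with $\sigma(B(y,\delta))\le C\delta^{n-1}$. By Theorem 3.1(b), $\operatorname{Per}(\Omega,A)=0$.

Take $r$ so small that the open $3r$-neighborhood $N^r$ of $A$ lies in $U$, and put
$$A_r=\{x\in A:\mathcal L^n(\Omega\cap B(x,3r))\le\tfrac14\omega_{n-1}r^n\}.$$
Since $A\subset\Omega^0$, we have $\sigma(A_r)\to1$ as $r\to0$. Say that $t\in(x_n,x_n+r)$ is *good* for $x\in A_r$ if
$$\mathcal L^{n-1}\big((\Omega\cap B(x,3r))_t\big)<\tfrac12\omega_{n-1}r^{n-1}.$$
For each $x\in A_r$, the good values have measure at least $r/2$.

Fix $t$, and let $A_{r,t}$ be the set of $x\in A_r$ for which $t$ is good. For such $x$, the point $y(x)=x+(t-x_n)v(x)$ lies in the open section $\Omega_t$, by Eq. (9). The disc of radius $r$ about $y(x)$ in the plane $\{y_n=t\}$ lies in $B(x,3r)$, so $\Omega_t$ fills less than half of it. By continuity, $\Omega_t$ fills exactly half of some concentric disc of radius less than $r$.

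By the $5r$-covering lemma, we can select disjoint discs $D_l$ of this kind, with radii $\delta_l$, whose fivefold enlargements cover all the points $y(x)$. Theorem 3.1(c) yields
$$\sum_l\delta_l^{n-2}\le C\operatorname{Per}(\Omega_t,N^r_t).\tag{11}$$

Each $D_l$ meets both $\Omega$ and its complement, so it contains a point $x^l\in S_0$. If $y(x)\in5D_l$, then $\operatorname{dist}(x^l,\ell_x)\le6\delta_l$ and $\|x-x^l\|\le8r$. By Eq. (10), $\operatorname{dist}(x,\ell_{x^l})\le C\delta_l$. All such $x$ therefore lie in one tube of width $C\delta_l$ and length $16r$. This tube is covered by $Cr/\delta_l$ balls of radius $\delta_l$, so its $\sigma$-measure is at most $Cr\delta_l^{n-2}$. With Eq. (11) we get
$$\sigma(A_{r,t})\le Cr\operatorname{Per}(\Omega_t,N^r_t).$$
Integrating in $t$ and using Theorem 3.1(c),
$$\frac r2\,\sigma(A_r)\le Cr\operatorname{Per}(\Omega,N^r).$$
Divide by $r$ and let $r\to0$. This gives $\frac12\le C\operatorname{Per}(\Omega,A)=0$, a contradiction. The lemma and the theorem are proved. □

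To show that these results are sharp, we realize Hölder graphs as solution sets. The construction is in the spirit of convex Whitney extension [3].

**Proposition 3.5** *Let $1\le d<n$, $m=d+1$ and $M=\{0\}\cup\{1/j:j\ge1\}$, and let $T\subset R^d$ be a $d$-simplex. Let $g_\mu:T\to R^{n-d}$ $(\mu\in M)$ be Hölder of order $\beta\in(0,1)$ with a common constant, and suppose $g_{1/j}\to g_0$ uniformly. Put $p=2/\beta$ and $K\equiv R^n$. Then there are continuous maps $f_i:M\times R^n\to R^n$ such that:*

(a) *each $f_i(\mu,\cdot)$ is a nonexpansive gradient map, and for some $\gamma>0$,*
$$\langle f_i(\mu,x)-f_i(\mu,x'),x-x'\rangle\ge\gamma\min\{\|x-x'\|^p,\|x-x'\|^2\};$$

(b) *$S(\mu)=\{(2b,g_\mu(b)):b\in T\}$, and the solutions with $b\in\operatorname{Int}T$ are regular.*

*Proof* Write $x=(y,z)\in R^d\times R^{n-d}$ and $x_{\mu,b}=(b,g_\mu(b))$. Choose $c>0$ such that $c\|x_{\mu,b}-x_{\mu,b'}\|^p\le\frac12\|b-b'\|^2$ for all $\mu,b,b'$. Define
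$$\Phi_\mu(x)=\max_{b\in T}\left\{\langle b,y\rangle-\tfrac12\|b\|^2+c\|x-x_{\mu,b}\|^p\right\}.$$
At $x=x_{\mu,b'}$ the maximum is attained at $b=b'$. Hence $(b',0)\in\partial\Phi_\mu(x_{\mu,b'})$.

By the parallelogram law, each function in the maximum satisfies
$$\Phi\left(\tfrac{x+x'}2\right)\le\tfrac12\big(\Phi(x)+\Phi(x')\big)-2^{-p}c\|x-x'\|^p,$$
and so does $\Phi_\mu$. Therefore subgradients $u,u'$ of $\Phi_\mu$ at $x,x'$ satisfy $\langle u-u',x-x'\rangle\ge2^{2-p}c\|x-x'\|^p$.

Let $G_\mu$ be the gradient of the Moreau envelope of $\Phi_\mu$, so that $G_\mu(x+u)=u$ exactly when $u\in\partial\Phi_\mu(x)$. It is nonexpansive. It is jointly continuous in $(\mu,x)$, because $\Phi_{1/j}\to\Phi_0$ locally uniformly. Moreover,
$$\langle u-u',(x+u)-(x'+u')\rangle\ge2^{2-p}c\|x-x'\|^p+\|u-u'\|^2,$$
which gives the inequality in (a) for $G_\mu$.

Let $a_1,\dots,a_m$ be the vertices of $T$ and put $f_i(\mu,x)=G_\mu(x)-(a_i,0)$. Then $x\in S(\mu)$ if and only if $G_\mu(x)\in T\times\{0\}$. Since $G_\mu$ is injective and $G_\mu(2b,g_\mu(b))=(b,0)$, the formula in (b) follows. At such a solution $f_i=(b-a_i,0)$, which gives the assertion on regularity. □

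*Example 3.6* Let $1<s<n$ and $T=[0,1]$. An $R^{n-1}$-valued fractional Brownian motion of index $\alpha$ is almost surely Hölder of order $\alpha/2$, and its graph has Hausdorff dimension $\min\{1/\alpha,\,1+(n-1)(1-\alpha)\}$ [1]. For small $\alpha$ this exceeds $s$.

Let $g_0$ be such a path, and let $g_{1/j}$ be its piecewise linear interpolant on the grid of mesh $1/j$. Proposition 3.5 gives a problem with two criteria that satisfies (H), for which
$$\mathcal H^s(S_0)=\infty,\qquad\mathcal H^s(S(1/j))=0\quad\text{for all }j.$$
Repeating a criterion gives the same example for every $m\ge2$. In particular, Hausdorff dimension is not lower semicontinuous under (H), and regularity cannot be dropped from Theorem 3.3 when $n\ge3$.

*Example 3.7* Let $2\le d\le n-2$ and $m=d+1$. We use a construction with thin tentacles, of the kind found in [4,15]. Fix an integer $N\ge2$.

We define squares $Q\subset R^2$ of level $l$ and side $(8N)^{-l}$, each with a target square $Q^*$ of side $N^{-l}$ and centre $c_Q$. At level 0, $Q=Q^*=[0,1]^2$. Given $Q$ of level $l-1$, cut it into $4N^2$ equal cells and place a square $Q'$ of level $l$ at the centre of each. Cut $Q^*$ into $N^2$ equal squares and assign each of them as target to four of the $Q'$.

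Let $\chi_{Q'}:R^2\to[0,1]$ equal 1 on $Q'$, vanish outside the concentric double $2Q'$, and have Lipschitz constant $2(8N)^l$. Put $h_0\equiv(\frac12,\frac12)$ and
$$h_l=h_{l-1}+\sum_{Q'\text{ of level }l}\chi_{Q'}\,(c_{Q'}-c_Q),$$
where $Q$ is the parent of $Q'$. The increment $h_l-h_{l-1}$ is bounded by $N^{1-l}$ and has Lipschitz constant at most $2N8^l$. Hence the $h_l$ converge uniformly to a map $h$, and they are uniformly Hölder of order $\beta=\log N/\log(8N)$.

The frames $2Q'\setminus Q'$ of all levels are disjoint, and those of level $l$ have total area $3\cdot16^{-l}$. Therefore, for all $j$,
$$\operatorname{rank}Dh_j\le1\ \text{ almost everywhere},\qquad\int\|Dh_j\|\le\sum_{l\ge1}6N2^{-l}=6N.$$
On the other hand, $h(Q)\supset Q^*$ for every $Q$. Indeed, each $z\in Q^*$ lies in the targets of a nested sequence of descendants of $Q$, and $h$ maps their common point to $z$.

Choose a simplex $T$ with $[0,1]^d\subset\operatorname{Int}T$. Apply Proposition 3.5 to $g_{1/j}(b)=(h_j(b_1,b_2),0)$ and $g_0(b)=(h(b_1,b_2),0)$. By the area formula and the rank bound,
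$$\sup_j\mathcal H^d(S(1/j))\le\sup_j\,2^d\int_T(1+\|Dg_{1/j}\|)<\infty.$$
For each $Q$ of level $l$, the part of $S_0$ with $b\in Q\times[0,1]^{d-2}$ consists of regular solutions. The nonexpansive map $(y,z)\mapsto(z_1,z_2,y_3/2,\dots,y_d/2)$ takes it onto a set containing $Q^*\times[0,1]^{d-2}$. These $(4N^2)^l$ parts are disjoint, so
$$\mathcal H^d(S_{\rm reg})\ge(4N^2)^lN^{-2l}=4^l\quad\text{for every }l.$$
Thus $\mathcal H^d(S_{\rm reg})=\infty$, and Eq. (2) fails. The order of monotonicity $p=2/\beta$ tends to 2 as $N\to\infty$.

Theorems 2.4, 3.2 and 3.3 and the two examples give the following classification. The case $s>n$ is trivial.

**Corollary 3.8** *Fix $n\ge1$ and $m\ge2$, and consider all problems satisfying* (H).

(a) *Eq. (2) with $E=S_0$ holds for all of them if and only if $s\notin(1,n)$.*

(b) *If $m\le n+1$, Eq. (2) with $E=S_{\rm reg}$ and $s=m-1$ holds for all of them if and only if $m-1\in\{1,n-1,n\}$.*

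(c) *If $3\le m\le n-1$ and $p>2$, the inequality in* (b) *fails for some unconstrained family whose operators are Lipschitz gradients satisfying the inequality of Proposition 3.5*(a).

## References

1. Adler, R.J.: Hausdorff dimension and Gaussian fields. Ann. Probab. **5**, 145–151 (1977)
2. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
3. Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133–158 (2017)
4. Besicovitch, A.S.: On the definition and value of the area of a surface. Quart. J. Math. **16**, 86–102 (1945)
5. Cheng, Y.H., Zhu, D.L.: Global stability results for the weak vector variational inequality. J. Glob. Optim. **32**, 543–550 (2005)
6. Dal Maso, G., Morel, J.-M., Solimini, S.: A variational method in image segmentation: existence and approximation results. Acta Math. **168**, 89–151 (1992)
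7. Federer, H.: Geometric Measure Theory. Springer, Berlin (1969)
8. Fitzpatrick, P.M., Massabò, I., Pejsachowicz, J.: On the covering dimension of the set of solutions of some nonlinear equations. Trans. Am. Math. Soc. **296**, 777–798 (1986)
9. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.-L. (eds.) Variational Inequalities and Complementarity Problems. Wiley, New York (1980)
10. Gołąb, S.: Sur quelques points de la théorie de la longueur. Ann. Soc. Polon. Math. **7**, 227–241 (1929)
11. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615 (2019)
12. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
13. Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequality as a tool for studying vector optimization problems. Nonlinear Anal. **34**, 745–765 (1998)
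14. Maggi, F.: Sets of Finite Perimeter and Geometric Variational Problems. Cambridge University Press, Cambridge (2012)
15. Malý, J., Martio, O.: Lusin's condition (N) and mappings of the class $W^{1,n}$. J. Reine Angew. Math. **458**, 19–36 (1995)
16. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge (1995)
17. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
18. Peng, Z.Y., Yang, X.M., Peng, J.W.: On the lower semicontinuity of the solution mappings to parametric weak generalized Ky Fan inequality. J. Optim. Theory Appl. **152**, 256–264 (2012)
19. Wong, M.M.: Lower semicontinuity of the solution map to a parametric vector variational inequality. J. Glob. Optim. **46**, 435–446 (2010)
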